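\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\Sf}{\mathcal{S}_{\rightarrow}}
\newcommand{\Sr}{\mathcal{S}_{\leftrightarrow}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}

\title{Proposal Control Needs Remasking:\\
An Exponential Separation for Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

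\begin{abstract}
Proposal control for Feynman--Kac sequential Monte Carlo (SMC) looks for jump rates on the pretrained transition graph that minimize the variance of the residual weights. We ask whether a sampler with polynomially many queries can match the optimum of this program. The answer depends on whether the edges of the graph can be reversed. For masked diffusion it is negative in a strong sense. We construct a reward on $L=\mathrm{poly}(n)$ binary tokens, with exact scores, for which some unmasking proposal has residual variance at most $2^{-n}$ at all times. Yet an algorithm with $2^n$ reward queries finds even one unmasking trajectory of nonzero weight with probability at most $2^{-n}$. The bound allows any number of particles and any resampling, lookahead, twisting or training. When every edge can be reversed, as in uniform-state diffusion or with remasking, the answer is positive: an explicit training-free control comes within $\varepsilon$ of the best bounded-rate control at polynomial cost, with no mixing assumption. With remasking, it solves the hard instance using one particle. The main technical result is an exponential query lower bound for finding a single directed path in a regular layered graph that contains very many disjoint ones.
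\end{abstract}

\section{Introduction}

Reward guidance, constrained decoding and tempering of a discrete diffusion model all ask for samples from a reweighted copy of the pretrained law. Feynman--Kac SMC follows a path of such laws with a population of weighted particles~\cite{hasan}, and it becomes expensive when the weights become uneven. Much effort therefore goes into better proposals, either learned~\cite{heng,leaps,ou} or computed during inference~\cite{driftlite}. Appendix~\ref{app:related} reviews the closest work.

FluxLite, by Ren, Chen, Rotskoff, Han and Ying~\cite{fluxlite}, gives this effort a precise target. Every choice of jump rates on the pretrained graph represents the same path once it is paired with the right residual potential, so one can minimize the variance of that potential. This is a convex program with one variable for each edge of an exponentially large graph. FluxLite approximates it by a one-hop rule or within a small basis. One may hope that more hops, richer bases or more particles would recover what these approximations lose. We study that hope:

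\begin{center}
\begin{minipage}{0.85\linewidth}
\centering\itshape
If a nearly perfect proposal exists on the pretrained graph, can a sampler with polynomially many queries do about as well?
\end{minipage}
\end{center}

There are reasons to expect so. For autoregressive models, forward SMC matches the known guarantees for backtracking, and the lower bound proved there for myopic particle filters is only about logarithmic in the horizon~\cite{golowich}. We show that masked diffusion behaves differently. A state can be reached through many unmasking orders, and good orders can be exponentially hard to find even when they carry almost all of the target mass. The obstacle disappears once the proposal may remask.

\subsection{Contributions}

\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{An exponential lower bound for all forward samplers.} There is a tilted masked diffusion whose optimal control has residual variance at most $2^{-n}$, and on which every unmasking-only sampler with $2^n$ queries loses all its particles with probability at least $1-2^{-n}$ (Theorem~\ref{thm:main}). Queries may be made anywhere and computation is free. For the variance objective, the gap persists with finite rewards (Corollary~\ref{cor:gap}).
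\item \textbf{Near-optimal training-free control on reciprocal graphs.} A multi-hop control, \texttt{RES}, solves the variance program to additive error $\varepsilon$ against all bounded-rate competitors. Its cost does not depend on the number of states or on a spectral gap (Theorem~\ref{thm:res}).
\item \textbf{Hardness of finding one directed path.} In a $d$-regular layered graph of depth $k$, finding a source-to-sink path can require $(d/Ck^2)^{\Omega(k)}$ neighbor queries, although disjoint such paths cover an $\Omega(1/k)$ fraction of the vertices (Theorem~\ref{thm:graph}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Flux control}

Let $p_t$ be the marginals of a pretrained reverse process on a finite state space, and let $q_t\propto p_t^\gamma e^{r_t}$ be a tilted path, continuously differentiable in $t$. We allow $r_t=-\infty$ on a time-independent set of \emph{forbidden} states. All rates and potentials live on the support of $q_t$. As in~\cite{fluxlite}, $Q_t(y,x)\ge0$ is the rate from $x$ to $y$. The \emph{exit rate} of $x$ is $\sum_{y\ne x}Q_t(y,x)$. The residual potential of $Q$ is
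\begin{equation}\label{eq:residual}
g_t=g_t^0+\Div_{q_t}Q_t,\qquad g_t^0:=\partial_t\log q_t,\qquad
\Div_{q_t}Q_t(x):=\sum_{y\ne x}\Big(Q_t(y,x)-Q_t(x,y)\frac{q_t(y)}{q_t(x)}\Big).
\end{equation}
It has mean zero under $q_t$, and \eqref{eq:residual} is a rearrangement of the Feynman--Kac equation
\begin{equation}\label{eq:fk}
\partial_tq_t(x)=\sum_{y\ne x}\big(Q_t(x,y)q_t(y)-Q_t(y,x)q_t(x)\big)+g_t(x)q_t(x).
\end{equation}
The objective of~\cite{fluxlite} is $\gV_t[Q]:=\Var_{q_t}(g_t)$. For a directed graph $\gS$ of allowed jumps, let $\gV_t^\star(\gS,\Lambda)$ be its minimum over rates on $\gS$ with exit rates at most $\Lambda$. When the objective is small, a single unweighted particle follows the path.

\begin{lemma}[Tracking]\label{lem:track}
Let $(X_t)_{t_0\le t\le t_1}$ be a Markov chain with measurable rates $Q_t$ and exit rates at most $\Lambda$. For every set $O$ of states and every $x\notin O$,
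\[
\Pr(X_{t_1}=x,\ X\text{ avoids }O)\ \ge\ q_{t_1}(x)-\|q_{t_0}-\mathrm{Law}(X_{t_0})\|_1-\int_{t_0}^{t_1}\Big(\sqrt{\gV_t[Q]}+\Lambda q_t(O)\Big)\dif t.
\]
\end{lemma}

A \emph{randomized control} is a procedure that takes a random seed and a pair $(t,x)$, makes queries, and returns the rates out of $x$. For each seed the rates are measurable in $t$. Its \emph{cost} is the expectation, over the seed, of the largest number of queries in one evaluation. A training phase fits this definition, since it can be repeated from the seed inside each evaluation.

A \emph{local query} at $(t,x)$ returns the ratios $q_t(y)/q_t(x)$ for the neighbors $y$ of $x$, together with
\[
G_t(x):=\gamma\,\partial_t\log p_t(x)+\partial_tr_t(x).
\]
The function $G_t$ differs from $g_t^0$ by a constant. By the master equation for $p_t$, a local query needs only scores and rewards at $x$ and its neighbors. Scores are exact throughout.

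\subsection{Masked diffusion and forward samplers}

Our lower bounds use the simplest masked diffusion. The states are $x\in\{0,1,\mathsf{mask}\}^L$, and $|x|$ is the number of revealed positions. The data are uniform on $\{0,1\}^L$, so
\[
p_t(x)=(t/2)^{|x|}(1-t)^{L-|x|},\qquad 0\le t\le1.
\]
The pretrained process has exit rate $(L-|x|)/(1-t)$. Its graph $\Sf$ consists of the jumps that reveal one position. Adding the reverse jumps gives the remasking graph $\Sr$, of degree at most $2L$.

We take $\gamma=1$ and a time-independent reward $r$ with values in $[-\infty,\infty)$. The model is known, and a \emph{reward query} returns $r(x)$ at any state $x$. A local query costs at most $2L+1$ reward queries.

A \emph{$b$-trajectory} is a sequence of non-forbidden states that starts fully masked, ends fully revealed, and at each step reveals at most $b$ further positions and changes nothing else. A \emph{forward sampler with stride $b$} starts its particles at the fully masked state and moves them by such steps. It may copy, delete and reweight particles by any rule. A particle at a forbidden state has weight zero and is discarded. The ancestral line of any particle that survives to the end is a $b$-trajectory.

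Exact simulation of any FluxLite representative on $\Sf$ is a forward sampler with stride $1$. Larger strides cover parallel unmasking. Twisting the path by positive functions leaves the forbidden set unchanged, so it is covered too.

\section{Methodology}\label{sec:method}

We first define the control used in the upper bound. We then build the hard instance in two steps: a graph in which directed paths are hidden, and an embedding of that graph into unmasking orders. Proofs are in Appendix~\ref{app:method}.

\subsection{\texttt{RES}: multi-hop control on reciprocal graphs}

Call $\gS$ \emph{reciprocal} if it contains the reverse of each of its edges, and let $\Delta$ bound its degree. Fix $t$ and drop it from the notation. The Metropolis chain for $q$ moves from $x$ to a neighbor $y$ with probability
\[
P(y,x)=\Delta^{-1}\min\{1,q(y)/q(x)\},
\]
and otherwise stays at $x$. Put $\mathsf A\psi(x):=\sum_yP(y,x)(\psi(x)-\psi(y))$. By reversibility and $[a]_+-[-a]_+=a$, the rates
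\begin{equation}\label{eq:Qpsi}
Q^\psi(y,x):=P(y,x)\,[\psi(y)-\psi(x)]_+
\quad\text{satisfy}\quad \Div_qQ^\psi=-\mathsf A\psi .
\end{equation}

\paragraph{Routine \texttt{RES}.}
Fix $\kappa>0$ and an integer $M\ge1$. The seed consists of independent lengths $\tau_1,\dots,\tau_M$ with $\Pr(\tau_i=j)=\kappa(1+\kappa)^{-j-1}$ for $j\ge0$, and independent uniform variables that drive $M$ Metropolis walks. Let $Y_i(x)$ be the position of walk $i$ after $\tau_i$ steps when it is started at $x$. The routine returns $Q^{\widehat\phi}$, where
\[
\widehat\phi(x):=\frac1{\kappa M}\sum_{i=1}^MG(Y_i(x)).
\]
The same seed is used for all $(t,x)$. Each seed therefore gives an exact representation \eqref{eq:fk}, whose potential is $G-\mathsf A\widehat\phi$ up to a constant. Monte Carlo error in $\widehat\phi$ changes the variance but not the target.

\subsection{Graphs with hidden paths}

A \emph{$(k,d,W)$-graph} has layers $V_0,\dots,V_k$, each a copy of $[W]$, and bijections $\sigma_{j,a}:V_j\to V_{j+1}$ for $0\le j<k$ and $a\in[d]$. Its edges are $v\to\sigma_{j,a}(v)$, and we call $a$ the \emph{port} of the edge. A query returns $\sigma_{j,a}(v)$ or $\sigma_{j,a}^{-1}(v)$ for any chosen $j,a,v$. All paths in such a graph are directed.

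\begin{theorem}[Hidden paths]\label{thm:graph}
Let $k\ge4$ be even, let $d\ge2^{17}k^2$, and put $\lambda:=2^{16}k^2/d$. There are $W$ with $\log W=O(k^2\log k+k\log d)$, fixed sets $S\subseteq V_0$ and $T\subseteq V_k$, and a distribution on $(k,d,W)$-graphs with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every graph in its support has at least $W/(4(k+1))$ vertex-disjoint paths from $S$ to $T$.
\item A randomized algorithm with $R$ queries outputs a path from $S$ to $T$ with probability at most $10(R+kd)^2\lambda^{k/2-1}$.
\end{enumerate}
\end{theorem}

By (a), exhaustive search from $O(k)$ random vertices of $S$ finds a path with constant probability, using $O(kd^k)$ queries. For large $k$ and $d\ge k^3$, the complexity is therefore $d^{\Theta(k)}$.

Each vertex has a hidden type in $\{0,\dots,k\}$. The set $S$ has type $0$ and $T$ has type $k$. Most edges preserve the type, some lower it, and a few raise it by one. A path from $S$ to $T$ must use a raising edge at every step. Without the lowering edges, a long undirected walk could estimate types. With them, such a walk tends to forget its starting type before it meets a raising edge. Lemma~\ref{lem:alarm} shows that adaptive exploration cannot avoid this loss.

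\subsection{From graphs to unmasking orders}

\begin{proposition}[Embedding]\label{prop:embed}
Let $n,b\ge1$, and let $\gG$ be a $(k,d,W)$-graph with at least $W/(4(k+1))$ vertex-disjoint paths between known sets $S\subseteq V_0$ and $T\subseteq V_k$. There is $L=O(nk^2d(b+\log W))$, depending only on $n,b,k,d,W$, such that for each $x^\star\in\{0,1\}^L$ some reward $r$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $q_t=p_te^r$ is normalized for every $t$, and $q_1=\delta_{x^\star}$.
\item Some rates $Q^\star$ on $\Sf$ have exit rates at most $2(L-|x|)/(1-t)$ and $\gV_t[Q^\star]\le4L^22^{-2n}$ for all $t\in(0,1)$.
\item Each value $r(x)$ can be computed with at most $d$ queries to $\gG$.
\item Every $b$-trajectory yields a path from $S$ to $T$, with no further queries.
\end{enumerate}
\end{proposition}

The difficulty is to obtain (ii) and (iii) together. The rates must send almost all mass through the hidden paths, while the marginals must not show where those paths are. We first fill the graph with mass spread uniformly over all paths. We then run a small steady current along the hidden paths, which leaves the marginals inside the graph unchanged. Repeating this amplifies an exponentially small initial mass to almost all the mass.

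\section{Theoretical Analysis}\label{sec:theory}

We now state the separation. Proofs are in Appendix~\ref{app:theory}.

\paragraph{Unmasking only.}

\begin{theorem}[A nearly perfect control that cannot be found]\label{thm:main}
For all sufficiently large $n$ and every integer $1\le b\le2^{n/4}$, there is $L\le bn^8$ such that the following holds. For each $x^\star\in\{0,1\}^L$ there is a distribution on rewards, all with $q_t=p_te^r$ and $q_1=\delta_{x^\star}$, for which:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every reward in the support admits rates $Q^\star$ on $\Sf$, with exit rates at most twice the pretrained ones, such that $\gV_t[Q^\star]\le2^{-n}$ for all $t\in(0,1)$.
\item A randomized algorithm with at most $2^n$ reward queries outputs a $b$-trajectory with probability at most $2^{-n}$, even if it knows $x^\star$.
\end{enumerate}
In particular, a forward sampler with stride $b$ and at most $2^n$ queries, training included, ends with no surviving particle with probability at least $1-2^{-n}$.
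\end{theorem}

For $b=1$ the query bound is at least $2^{L^{1/8}}$. Taking $b$ to be a large power of $n$ gives a bound $2^{L^{\Omega(1)}}$ for samplers that reveal $L^{1-\delta}$ tokens per step, for any fixed $\delta>0$.

\paragraph{Reciprocal graphs.}

\begin{theorem}[Near-optimal training-free control]\label{thm:res}
Let $\gS$ be reciprocal with degree at most $\Delta$, and suppose $\max g_t^0-\min g_t^0\le B$, where $B>0$. For $\Lambda,\varepsilon>0$, run \texttt{RES} with
\[
\kappa=\frac{\varepsilon}{4\Delta(\Lambda+B)^2},\qquad M=\Big\lceil\frac{2B^2}{\kappa^2\varepsilon}\Big\rceil .
\]
Its exit rates are at most $B/\kappa$, its cost is at most $(\Delta+1)M(1+1/\kappa)$ local queries, and
\[
\E\,\gV_t[Q^{\widehat\phi}]\le\gV_t^\star(\gS,\Lambda)+\varepsilon .
\]
\end{theorem}

\paragraph{The gap in the variance objective.}
Hard constraints are not needed to separate the two graphs. For $0\le\zeta\le2^{-n}$, put $r^\zeta:=\log((1-\zeta)e^r+\zeta)$. If $\zeta>0$, this reward is finite and its tilted path has full support for $0<t<1$.

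\begin{corollary}\label{cor:gap}
Let $n$ be large, draw $r$ as in Theorem~\ref{thm:main} with $b=1$, and tilt by $r^\zeta$. Consider times in $[t_0,t_1]$, where $t_0=1/(100L)$ and $t_1=1-t_0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At every time, $\gV_t^\star(\Sf,200L^2)\le2^{-n}$.
\item Every randomized control $Q$ on $\Sf$ with exit rates at most $2^{n/4}$ and cost at most $2^{n/2}$ reward queries has $\E\int_{t_0}^{t_1}\gV_t[Q]\dif t\ge0.9$. The expectation is over the reward and the seed.
\item On $\Sr$, \texttt{RES} achieves $\E\gV_t\le2^{-n}+\varepsilon$ at cost $\mathrm{poly}(L,1/\varepsilon)$. With $\varepsilon=10^{-4}$, one unweighted particle started fully masked ends at $x^\star$ with probability at least $0.95$, using $\mathrm{poly}(L)$ queries in expectation.
\end{enumerate}
\end{corollary}

The sampler in (c) is not told $x^\star$, and for $\zeta=0$ it never visits a forbidden state. Table~\ref{tab:summary} summarizes the comparison.

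\begin{table}[ht]
\centering
\caption{The same tilted path on two transition graphs.}\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
& Unmasking, $\Sf$ & With remasking, $\Sr$\\
\midrule
Integrated variance, best control & $\le2^{-n}$ & $\le2^{-n}$\\
Integrated variance, polynomial cost and rates & $\ge0.9$ & $\le2^{-n}+\varepsilon$\\
Queries for one surviving particle ($\zeta=0$) & $>2^n$ & $\mathrm{poly}(n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

On a reciprocal graph, the bounded-rate variance program can be solved at polynomial cost without training. On the masked graph, its optimum can be exponentially small while every forward sampler needs exponentially many queries. Keeping proposals on the pretrained graph thus has an exponential price in the worst case, and no choice of basis or resampling rule removes it. This separation cannot occur on an autoregressive prefix tree, where any walk from the root to a leaf contains the forward path to that leaf.

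The results have limits. The hard reward is an oracle construction that depends on the mask pattern, and it is far from the value function of its terminal reward. It does not conflict with polynomial guarantees for accurate value functions~\cite{golowich,jeon}. The lower bound concerns samplers that respect the prescribed path, not those that replace it by a path with different support. Whether pure annealing, $q_t\propto p_t^\gamma$, admits a similar separation remains open. Finally, we have not optimized any exponent, and the cost bound for \texttt{RES} is too large for direct practical use.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Proposal control.}
The identity \eqref{eq:residual} and the sparse variance program come from~\cite{fluxlite}, which extends the continuous construction of~\cite{driftlite}. The analysis in~\cite{fluxlite} bounds score error and particle error for a fixed representation. It does not address the cost of approaching the optimum.

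\paragraph{Backtracking and particle filters.}
Rohatgi et al.~\cite{rohatgi} adapt the Sinclair--Jerrum walk~\cite{sj} to guided generation. Jeon, Vuong and Tao~\cite{jeon} extend it to masked states and contrast its polynomial cost with that of best-of-$N$. Golowich et al.~\cite{golowich} obtain comparable guarantees for SMC. They also show that myopic filters need $\Omega(\log H/\log\log H)$ particles at horizon $H$, even with a verifier accurate to a constant factor. Our promise is different: a nearly perfect control exists. To our knowledge, Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} give the first superpolynomial separation between remasking and all forward particle methods with unrestricted lookahead.

\paragraph{Reversible dynamics.}
Guo, Tao and Chen~\cite{guo} bound the cost of annealing by the action of the path. He et al.~\cite{he} develop a discrete version that allows some unrouted mass. The principle that a good flux makes \emph{sampling} by reversible moves efficient is theirs. Theorem~\ref{thm:res} uses the same duality between flows and Dirichlet forms to construct a \emph{control} with exact weights and nearly minimal variance, whatever that minimum is. Solving a Poisson equation by random walks is classical, and appears in related settings in~\cite{nets,butti}.

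\paragraph{Local computation.}
Near-maximum flows in bounded-degree networks can be computed from neighborhoods of bounded radius~\cite{csoka}. Behnezhad, Roghani and Rubinstein~\cite{brr} prove that local computation of a near-maximum matching needs $\Delta^{\Omega(1/\varepsilon)}$ queries. We take two ideas from them: a hierarchy of decoys that erases the memory of random walks, and a reduction to hidden labels on a tree. Their decoys are harmless because they are few. Ours must be unusable, since resampling can amplify a route of small capacity. This calls for a different graph and for a bound on finding even one path. The lowering part of our type chain is a discretized, time-dependent form of the minification process of~\cite{yeh}.

\section{Proofs for Sections~\ref{sec:prelim}--\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:track}}

For $x\notin O$, let $\mu_t(x)$ be the probability that $X_t=x$ and that $X$ has avoided $O$ so far. Then $\mu_t$ solves the forward equation of the chain killed on $O$. By \eqref{eq:fk}, the restriction of $q_t$ to the complement of $O$ solves the same equation with the source
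\[
g_t(x)q_t(x)+\sum_{y\in O}Q_t(x,y)q_t(y).
\]
This source has $\ell^1$ norm at most $\sqrt{\gV_t[Q]}+\Lambda q_t(O)$. The killed propagator does not increase $\ell^1$ norms, so Duhamel's formula gives the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:graph}}

\paragraph{The type chain.}
Put $\pi_*:=1/(2(k+1))$ and $\eta:=2^{13}/d\le1/8$. For $0\le j\le k$ and $0\le c\le k+1$, define
\[
\beta_j:=1-\frac j{2k},\qquad \theta_j:=\frac1{2k-j},\qquad C_j(c):=\frac c{c+\beta_j(k+1-c)}.
\]
Then $\pi_j(c):=C_j(c+1)-C_j(c)$ is a probability law on the \emph{types} $\{0,\dots,k\}$. For $\beta\in[1/2,1]$, the derivative of $y\mapsto y/(y+\beta(1-y))$ on $[0,1]$ lies in $[1/2,2]$. Also $\beta_{j+1}=(1-\theta_j)\beta_j$. These two facts give
\begin{equation}\label{eq:types}
\pi_*\le\pi_j(c)\le4\pi_*,\qquad C_{j+1}(c)-C_j(c)=\theta_j\big(1-C_j(c)\big)C_{j+1}(c).
\end{equation}
For $0\le j<k$ and $c\ne c'$, set
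\begin{equation}\label{eq:F}
F_j(c,c'):=\theta_j\,\pi_j(c)\,\pi_{j+1}(c')\,\one\{c'<c\}+\eta\pi_*\,\one\big\{\{c,c'\}=\{j,j+1\}\big\}.
\end{equation}
Choose $F_j(c,c)$ so that the first marginal of $F_j$ is $\pi_j$. These entries are nonnegative because $\theta_j+\eta\le1$. The net mass that $F_j$ moves from types $\ge c$ to types $<c$ is $\theta_j(1-C_j(c))C_{j+1}(c)$. By \eqref{eq:types}, its second marginal is therefore $\pi_{j+1}$.

\paragraph{The random graph.}
Let $W_0:=(2k(k+1))!$ and $W:=d^kW_0^3$. The numbers $C_j(c)$, $\theta_j$ and $\pi_*$ are multiples of $1/W_0$, so every $WF_j(c,c')$ is an integer.

Layer $V_j$ has exactly $W\pi_j(c)$ vertices of type $c$. Vertices of type $0$ are \emph{white}, those of type $k$ are \emph{black}, and the others are \emph{gray}. The colors are fixed and public. The types of the gray vertices are arranged uniformly at random in each layer. Given the types, the bijections $\sigma_{j,a}$ are independent, and each is uniform among those with exactly $WF_j(c,c')$ edges from type $c$ to type $c'$ for all $c,c'$.

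Let $S$ be the white vertices of $V_0$ and $T$ the black vertices of $V_k$. We show that (a) holds with probability at least $1/2$, and that (b) holds with $5$ in place of $10$. Conditioning on (a) then proves the theorem.

\paragraph{Disjoint paths.}
Condition on the types, and let $U_j$ be the set of vertices of type $j$ in $V_j$. Fix $X\subseteq U_j$ and $Y\subseteq U_{j+1}$, each of size at least $\pi_*W/4$. For each port, the edges from $U_j$ to $U_{j+1}$ form a uniformly random matching of size $\eta\pi_*W\le\pi_*W/8$. Expose them one at a time in random order. Given the earlier ones, each lies in $X\times Y$ with probability at least
\[
\Big(\frac{\pi_*W/8}{4\pi_*W}\Big)^2=2^{-10}.
\]
There are $2^{13}\pi_*W$ such edges over all ports, so none joins $X$ to $Y$ with probability at most $e^{-8\pi_*W}$. There are at most $k2^{8\pi_*W}$ choices of $(j,X,Y)$, and $k(2/e)^{8\pi_*W}\le1/2$. Thus, with probability at least $1/2$, every such pair is joined by an edge.

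Assume this, and suppose that fewer than $\pi_*W/2$ paths have been removed. Each $U_j$ keeps more than $\pi_*W/2$ vertices. If at least $\pi_*W/4$ remaining vertices of $U_j$ are reachable from the remainder of $U_0=S$, then fewer than $\pi_*W/4$ remaining vertices of $U_{j+1}$ are unreachable. So at least $\pi_*W/4$ are reachable. By induction another path to $U_k=T$ exists. Greedy removal yields at least $\pi_*W/2=W/(4(k+1))$ disjoint paths.

\paragraph{Reduction to a forest.}
With $kd$ extra queries, we may assume that the algorithm has queried every edge of the path it outputs. Put $R':=R+kd$. We may also assume that it never asks a query whose answer it has seen, and that $4R'\le\pi_*W$, since otherwise the error bound \eqref{eq:ideal} below exceeds $1$.

Call a vertex \emph{touched} once it occurs in a query or an answer. An observer records the queries, the answers and the types of the at most $2R'$ touched vertices. Given this record, the law of the graph is invariant under permutations of the untouched vertices of any one color and layer. Given all types as well, each bijection is uniform among those that agree with the record and have the prescribed counts. Hence a query at $v$ can be answered in three steps:
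\begin{enumerate}[itemsep=0pt]
\item If $v$ is untouched, draw its type from the types of the untouched vertices of its color and layer.
\item Draw the type of the answer from the unrevealed edges of this bijection whose end in the layer of $v$ has the type of $v$.
\item Draw the answer uniformly from the vertices of that type whose corresponding port is unused. If it is untouched, its name is uniform among the untouched names of its color and layer.
\end{enumerate}
In the \emph{ideal process}, steps 1 and 2 draw from the full initial populations, and step 3 always returns an untouched vertex. Each population has at least $\pi_*W$ members, of which at most $2R'$ have been removed. So steps 1 and 2 each differ from the ideal by at most $2R'/(\pi_*W)$ in total variation. Step 3 returns a touched vertex with probability at most $4R'/(\pi_*W)$. The two processes can thus be coupled to agree except with probability
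\begin{equation}\label{eq:ideal}
\frac{8R'^2}{\pi_*W}\le R'^2d^{-k}\le R'^2\lambda^{k/2-1}.
\end{equation}

The ideal process explores a forest of independent trees. Given the type $c$ of a vertex, its children have independent types with laws $\Phi(c,\cdot)$, where
\[
\Phi(c,c')=
\begin{cases}
F_j(c,c')/\pi_j(c)&\text{for a forward port from layer }j,\\
F_j(c',c)/\pi_{j+1}(c)&\text{for a backward port from layer }j+1.
\end{cases}
\]
Names can be generated from colors and independent randomness. We may therefore suppose that the algorithm sees only colors.

\paragraph{Wildcards.}
For $0\le s<k/2$, let $I_s:=\{s,\dots,k-s\}$. For $s\ge1$ and a given port, define the measure
\[
\nu_s(c'):=
\begin{cases}
\theta_j\pi_{j+1}(c')\,\one\{c'<s\}&\text{for a forward port from layer }j,\\
\theta_j\pi_j(c')\,\one\{c'>k-s\}&\text{for a backward port from layer }j+1.
\end{cases}
\]
Its total mass $|\nu_s|$ is at most $\theta_j\le1-\eta$. Two properties follow from \eqref{eq:types} and \eqref{eq:F}.
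\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item For every $c\in I_s$, the measure $\Phi(c,\cdot)-\nu_s$ is nonnegative, is supported on $I_{s-1}$, and has mass at most $\eta$ outside $I_s$. Indeed, only the second term of \eqref{eq:F} contributes outside $I_s$, and it changes the type by one.
\item Some $c_s\in I_{s-1}$ has $\nu_s(c_s)\ge\pi_*/(2k)\ge\eta/\lambda$. Take $c_s=s-1$ for a forward port and $c_s=k-s+1$ for a backward port.
\end{enumerate}

Introduce new symbols $*_s$, to be read as ``some type in $I_s$''. The \emph{wildcard process} assigns symbols to a rooted tree as follows. The children of an ordinary type follow $\Phi$. For $s\ge1$, each child of $*_s$ independently receives
\[
\text{type }c'\text{ with probability }\nu_s(c'),\qquad *_{s-1}\text{ with probability }\eta,\qquad *_s\text{ otherwise}.
\]
The symbols $*_s$ with $s\ge1$ appear gray. A \emph{strategy} first reveals the root, and then adaptively reveals a bounded number of children of revealed vertices, seeing only colors. Revealing $*_0$ raises an \emph{alarm} and ends the run.

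\begin{enumerate}[label=(C)]
\item For each $c\in I_s$, the run from a root $*_s$ can be coupled with the run from a root of type $c$ so that they reveal the same vertices until the first run ends, and see the same colors except possibly at an alarm vertex.
\end{enumerate}
To prove (C), use (P1) to split $\Phi(c,\cdot)-\nu_s$ into a part of mass $\eta$ on $I_{s-1}$ and a part of mass $1-|\nu_s|-\eta$ on $I_s$. Pair these with $*_{s-1}$ and $*_s$, and pair $\nu_s$ with itself. Proceeding down the tree, every ordinary symbol equals the true type, and every $*_{s'}$ sits at a true type in $I_{s'}$. Such a type is gray when $s'\ge1$.

The next lemma is the main estimate. Each rare step toward an alarm is charged to the work that the same strategy would waste on a more frequent decoy.

\begin{lemma}[Alarms are exponentially rare per query]\label{lem:alarm}
Run any strategy from a root $*_s$, and let $N$ be the number of revealed vertices, including the root. Then $\Pr(\mathrm{alarm})\le\lambda^s\,\E N$.
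\end{lemma}

\begin{proof}
We induct on the bound on the number of revealed vertices, for all $s$ and all trees at once. If $s=0$, both sides equal $1$. If $s\ge1$ and only the root is revealed, there is no alarm.

Now let $s\ge1$, and fix a child $v$ of the root. Let $N_v$ count the revealed vertices in the branch rooted at $v$. Condition on the randomness of the strategy and on the symbols in all other branches, which are independent of this branch. This determines whether $v$ is ever revealed. If it is, the actions in its branch form a deterministic strategy with a smaller bound. That strategy stops when the whole run stops, possibly through an alarm elsewhere. Let $\mathsf p(z)$ be its alarm probability and $\mathsf n(z)$ its expected number of revealed vertices when $v$ has symbol $z$.

Ordinary types never lead to an alarm. By (C), $\mathsf n(*_{s-1})\le\mathsf n(c_s)$. The induction hypothesis and (P2) now bound the conditional probability of an alarm in this branch by
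\begin{align*}
(1-|\nu_s|-\eta)\,\mathsf p(*_s)+\eta\,\mathsf p(*_{s-1})
&\le\lambda^s\Big[(1-|\nu_s|-\eta)\,\mathsf n(*_s)+\frac\eta\lambda\,\mathsf n(*_{s-1})\Big]\\
&\le\lambda^s\Big[(1-|\nu_s|-\eta)\,\mathsf n(*_s)+\nu_s(c_s)\,\mathsf n(c_s)\Big].
\end{align*}
The last bracket is at most the conditional expectation of $N_v$. Take expectations and sum over $v$, using $\sum_vN_v\le N$.
\end{proof}

\paragraph{Conclusion.}
An edge raises the type by at most one. So the middle vertex $w$ of a path from $S$ to $T$ has layer and type $k/2$. If the path lies in the explored forest, at least one of its two halves descends from $w$. The explored subtree of $w$ then contains one of the following:
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
\item a chain of $k/2$ backward ports from its root to a white vertex;
\item a chain of $k/2$ forward ports from its root to a black vertex.
\end{enumerate}

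Fix $i\le2R'$ and let $w$ be the $i$th touched vertex. Condition on the history until $w$ is touched, and on all randomness other than the types of its proper descendants. Suppose that $w$ has layer and type $k/2$. The exploration of its subtree is then a strategy that reveals at most $R'+1$ vertices.

Run this strategy from $*_{k/2-1}$, and note that $I_{k/2-1}=\{k/2-1,k/2,k/2+1\}$. Event (E1) is impossible from a root of type $k/2+1$, and (E2) is impossible from a root of type $k/2-1$. By (C), almost surely neither occurs in a wildcard run without an alarm. By (C) for type $k/2$ and Lemma~\ref{lem:alarm}, the probability that either occurs at $w$ is at most $(R'+1)\lambda^{k/2-1}$. Summing over $i$ and adding \eqref{eq:ideal} bounds the success probability by $5R'^2\lambda^{k/2-1}$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:embed}}

\paragraph{Two lanes.}
A \emph{stage} has layers $-1,0,\dots,k+1$. Each layer contains two \emph{lane} vertices, $\lo$ and $\hi$, each joined to its namesake in the next layer. Layers $0,\dots,k$ also contain a copy of $\gG$. From layer $-1$, join $\lo$ to all of $S$ and $\hi$ to all of $V_0\setminus S$. Into layer $k+1$, join all of $T$ to $\hi$ and all of $V_k\setminus T$ to $\lo$.

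Form $\Gamma$ from $4n$ stages by identifying the last layer of each with the first layer of the next. Number its layers $0,\dots,Z$, where $Z=4n(k+2)$. A path from the first $\lo$ to the last $\hi$ changes lanes in some stage, and so contains a path from $S$ to $T$ in $\gG$.

\paragraph{Paths as unmasking orders.}
Give the vertices of each layer distinct $m$-bit names, where $m=\lceil\log_2(W+2)\rceil$. Each layer owns $m$ pairs of token positions. To \emph{write} a vertex, go through the pairs of its layer in order, revealing the member selected by each bit of its name. To \emph{erase} it, reveal the other members in order. To \emph{pad}, reveal the next $b$ positions from a separate fixed list. A path $v_0,\dots,v_Z$ is encoded by the order
\[
\underbrace{\text{write }v_0,\ \text{pad}}_{\text{prefix}};\qquad
\underbrace{\text{write }v_i,\ \text{pad},\ \text{erase }v_{i-1}}_{\text{round }i,\ \text{for }i=1,\dots,Z};\qquad
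\underbrace{\text{pad},\ \text{erase }v_Z}_{\text{suffix}}.
\]
A \emph{code} is the set of positions revealed at some moment of such an order. Its size determines that moment. During round $i$ the code depends only on $(v_{i-1},v_i)$, and at the end of the round only on $v_i$. The prefix and the suffix each have length $\ell_0:=m+b$. A stage has length $D:=(k+2)(2m+b)$.

Fix a stage. A path from $V_0$ to $V_k$ extends uniquely to layers $-1$ and $k+1$. For $0\le i\le D$, let $u_i$ be the law of the code $i$ reveals into the stage, when the path starts uniformly in $V_0$ and follows independent uniform ports. Let $h_i$ be the same law for a uniform choice among the disjoint paths from $S$ to $T$.

The ports are bijections, so the first random path is uniform in every $V_j$. It uses each edge of $\gG$, and each entry or exit edge, with probability at least $1/(dW)$. The second uses each with probability at most $4(k+1)/W$. Since a code is a function of one edge,
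\begin{equation}\label{eq:dom}
h_i\le Ku_i,\qquad K:=4(k+1)d.
\end{equation}
Moreover, $h_0$ is the point mass at the initial $\lo$ of the stage, and $h_D$ is the point mass at its final $\hi$.

\paragraph{Doubling the odds.}
Say that one measure on codes moves to another in one \emph{tick} if they have a coupling under which each code stays fixed or gains one position. This relation is preserved by nonnegative linear combinations. In one tick $u_i$ moves to $u_{i+1}$, $h_i$ moves to $h_{i+1}$, and a code of a lane moves to the next code of that lane.

Suppose that a stage begins with mass $\alpha\in(0,1)$ on $\hi$ and $1-\alpha$ on $\lo$. Put
\[
\delta:=\frac{\alpha(1-\alpha)}{1+\alpha},\qquad
\xi:=\frac\delta{2(D-1)},\qquad
\omega:=\delta+\frac\delta2\Big(1-\frac{|S|+|T|}W\Big),\qquad
\xi':=\frac\omega{3KD}.
\]
Then $\delta/2\le\omega\le3\delta/2$ and $\xi'\le\xi/K$. Use the following schedule, in which all mass not mentioned stays fixed.
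\begin{enumerate}[itemsep=2pt]
\item \emph{Fill} ($D-1$ ticks). At tick $i$, move $\xi(u_0+\dots+u_{i-1})$ to $\xi(u_1+\dots+u_i)$. In total this draws $(\delta/2)u_0$ from the two initial codes and leaves $\xi(u_1+\dots+u_{D-1})$ inside the stage.
\item \emph{Pump} ($3KD$ ticks). At each tick, move $\xi'(h_0+\dots+h_{D-1})$ to $\xi'(h_1+\dots+h_D)$. The interior mass is available by \eqref{eq:dom}. The only net effect is a transfer of $\xi'$ from the initial $\lo$ to the final $\hi$.
\item \emph{Flush} ($D$ ticks). Advance each $\xi u_i$ until it becomes $\xi u_D$. Move the mass left on the two initial codes along their lanes to the end of the stage.
\end{enumerate}
The first two phases draw at most $\delta/2\le\alpha$ from $\hi$ and at most $2\delta\le1-\alpha$ from $\lo$. So all masses remain nonnegative. The final mass on $\hi$ is
\[
\alpha-\frac\delta2\Big(1-\frac{|S|}W\Big)+\frac\delta2\cdot\frac{|T|}W+\omega=\alpha+\delta=\frac{2\alpha}{1+\alpha},
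\]
so the odds of $\hi$ against $\lo$ have doubled.

Start with odds $2^{-2n}$ and run all $4n$ stages, ending with odds $2^{2n}$. This gives laws $\mu_0,\dots,\mu_\Theta$ on codes, where $\Theta=4n(2D-1+3KD)$. The interior terms $h_i$ cancel in every pump tick. Hence
\begin{equation}\label{eq:oblivious}
\text{each $\mu_\tau$ is a mixture of the $u_i$ and of lane codes, with coefficients independent of $\gG$.}
\end{equation}

\paragraph{The reward.}
Concatenate the couplings to obtain a random sequence of codes with marginals $\mu_\tau$. It gains a position at exactly $4nD$ ticks. Add $\Theta-4nD$ \emph{counter} positions, and reveal the next one, in a fixed order, at each of the other ticks. The total number of positions is
\[
L=2\ell_0+\Theta=O(nk^2d(b+\log W)).
\]
After $\tau$ ticks the revealed set has size $\ell_0+\tau$, and it is determined by $\tau$ and the code. Let $\bar q_{\ell_0+\tau}$ be its law. For $\ell<\ell_0$, let $\bar q_\ell$ be the point mass at the set of size $\ell$ in the prefix with $v_0=\lo$. For $\ell>L-\ell_0$, let $\bar q_\ell$ be the point mass at the set of size $\ell$ in the suffix with $v_Z=\hi$, with the whole counter revealed.

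Identify $A\subseteq[L]$ with the state that agrees with $x^\star$ on $A$ and is masked elsewhere. Forbid all other states, and for $|A|=\ell$ set
\[
e^{r(A)}:=2^\ell\binom L\ell\,\bar q_\ell(A).
\]
Then
\[
p_t(A)e^{r(A)}=w_\ell(t)\,\bar q_\ell(A),\qquad w_\ell(t):=\binom L\ell t^\ell(1-t)^{L-\ell}.
\]
Since $\bar q_L$ is the point mass at $[L]$, this proves (i).

\paragraph{Proof of (ii).}
For $\ell_0\le\ell<L-\ell_0$, let $\Pi_\ell(A,A')$ be the joint law of the revealed sets of sizes $\ell$ and $\ell+1$ above. For the other $\ell<L$, let $\Pi_\ell$ be the unit mass on the corresponding step of the $\lo$ prefix or the $\hi$ suffix. For $|A|=\ell$, define
\[
Q_t^\star(A',A):=\frac{L-\ell}{1-t}\cdot\frac{\Pi_\ell(A,A')}{\bar q_\ell(A)}.
\]
Let $\mathrm{out}(A):=\sum_{A'}\Pi_\ell(A,A')$ and $\mathrm{in}(A):=\sum_{A'}\Pi_{\ell-1}(A',A)$, with $\Pi_{-1}=\Pi_L=0$. Since $w_{\ell-1}(L-\ell+1)/(1-t)=w_\ell\,\ell/t$, equation \eqref{eq:residual} gives
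\[
g_t(A)=\frac\ell t\Big(1-\frac{\mathrm{in}(A)}{\bar q_\ell(A)}\Big)-\frac{L-\ell}{1-t}\Big(1-\frac{\mathrm{out}(A)}{\bar q_\ell(A)}\Big).
\]
The first term vanishes unless $\ell=\ell_0$, and the second vanishes unless $\ell=L-\ell_0$.

Let $\alpha_0/(1-\alpha_0)=2^{-2n}$. At size $\ell_0$, the sets for $\hi$ and $\lo$ have masses $\alpha_0$ and $1-\alpha_0$, and their values of $\mathrm{in}$ are $0$ and $1$. Their contribution to the variance is
\[
w_{\ell_0}\frac{\ell_0^2}{t^2}\Big(\alpha_0+\frac{\alpha_0^2}{1-\alpha_0}\Big)=w_{\ell_0}\frac{\ell_0^2}{t^2}\,2^{-2n}\le2L^22^{-2n}.
\]
Here we used $\ell_0\ge2$ and
\[
\frac{\ell(\ell-1)w_\ell}{t^2}=L(L-1)\binom{L-2}{\ell-2}t^{\ell-2}(1-t)^{L-\ell}\le L^2 .
\]
The same bound holds at size $L-\ell_0$, with the lanes exchanged and $t$ replaced by $1-t$. Finally, $\mathrm{out}(A)/\bar q_\ell(A)\le1/(1-\alpha_0)\le2$ everywhere, which bounds the exit rates.

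\paragraph{Proof of (iii).}
By \eqref{eq:oblivious}, it suffices to evaluate $u_i(z)$ for a given set $z$, whose size determines the stage and $i$. In the entry and exit rounds of a stage, $u_i$ depends only on $S$ and $T$. In any other round, a code shows the full name of at least one end of its edge: the tail until erasing begins, and the head afterwards. If $z$ does not show a vertex of $\gG$ there, then $u_i(z)=0$. Otherwise query the $d$ ports of that vertex in the direction of the edge. Then $u_i(z)$ is $1/(dW)$ times the number of these ports whose edge produces $z$.

\paragraph{Proof of (iv).}
Ignore the counter positions of a $b$-trajectory. What remains is a nested sequence of codes whose size grows by at most $b$ per step, so it meets every window of $b$ consecutive sizes. It therefore contains a code from the padding of each round $i$, and this code shows both ends of an edge $(v_{i-1},v_i)$ of $\Gamma$. Two nested sets that each contain exactly one member of every pair of a layer show the same name there. Hence these edges form a path.

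The non-forbidden states with code sizes $m,\dots,m+b-1$ all show $v_0=\lo$. Those reached by the first $b$ reveals of the suffix all show $v_Z=\hi$. So the path runs from the first $\lo$ to the last $\hi$, and it contains a path from $S$ to $T$.\hfill$\square$

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:main}}

Draw $\gG$ from Theorem~\ref{thm:graph} with $k=8n$ and $d=2^{17}k^2$, so that $\lambda=1/2$ and $\log W=O(n^2\log n)$. Apply Proposition~\ref{prop:embed}. For large $n$,
\[
L=O\big(n^5(b+n^2\log n)\big)\le bn^8
\qquad\text{and}\qquad 4L^2\le2^n .
\]
Part (a) follows from (ii). By (iii) and (iv), an algorithm that finds a $b$-trajectory with $2^n$ reward queries gives one that finds a path from $S$ to $T$ with $d2^n$ graph queries. Its success probability is at most $10d^2(2^n+k)^22^{1-4n}$, which is at most $2^{-n}$ for large $n$.\hfill$\square$

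\subsection{Proof of Theorem~\ref{thm:res}}

The values of $\widehat\phi$ lie in an interval of length $B/\kappa$, which bounds the exit rates. One evaluation computes $\widehat\phi$ at no more than $\Delta+1$ states, with $\sum_i(1+\tau_i)$ local queries each. Since $\E\tau_i=1/\kappa$, the cost bound follows.

Norms and inner products below are those of $L^2(q)$. Adding a constant to $G$ does not change the rates, so assume $G=g^0$. For neighbors $x,y$, let $c(x,y):=\min\{q(x),q(y)\}/\Delta$. The operator $\mathsf A$ is self-adjoint with spectrum in $[0,2]$, and
\[
\langle\psi,\mathsf A\psi\rangle=\frac12\sum_{x,y}c(x,y)\big(\psi(y)-\psi(x)\big)^2,
\]
where sums run over ordered pairs of neighbors. Let $\phi:=(\kappa+\mathsf A)^{-1}g^0$. By \eqref{eq:Qpsi}, the residual of $Q^\phi$ is $\rho:=g^0-\mathsf A\phi=\kappa\phi$.

\paragraph{Comparison with the optimum.}
Let $Q'$ attain $\gV^\star(\gS,\Lambda)$. Write $g'$ for its residual and $J(y,x):=Q'(y,x)q(x)$ for its flux, and put $\mathcal E:=\sum_{x,y}J(y,x)^2/c(x,y)$. Summation by parts and Young's inequality give
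\begin{align*}
\kappa\|\phi\|^2+\langle\phi,\mathsf A\phi\rangle=\langle\phi,g^0\rangle
&=\langle\phi,g'\rangle+\sum_{x,y}J(y,x)\big(\phi(y)-\phi(x)\big)\\
&\le\langle\phi,g'\rangle+\langle\phi,\mathsf A\phi\rangle+\tfrac12\mathcal E .
\end{align*}
Thus $\|\rho\|^2\le\langle\rho,g'\rangle+\kappa\mathcal E/2$, and so $\|\rho\|^2\le\|g'\|^2+\kappa\mathcal E$.

Let $o(x):=\sum_yJ(y,x)/q(x)$ and $\iota(x):=\sum_yJ(x,y)/q(x)$. Then $\|o\|\le\Lambda$ and $\iota=o+g^0-g'$. Zero rates are admissible, so $\|g'\|\le\|g^0\|\le B/2$, and hence $\|\iota\|\le\Lambda+B$. Since $1/c(x,y)\le\Delta/q(x)+\Delta/q(y)$ and $J\ge0$,
\[
\mathcal E\le\Delta\big(\|o\|^2+\|\iota\|^2\big)\le2\Delta(\Lambda+B)^2 .
\]
Therefore $\|\rho\|^2\le\gV^\star(\gS,\Lambda)+\varepsilon/2$.

\paragraph{Monte Carlo error.}
The expansion $\phi=\sum_{j\ge0}(1+\kappa)^{-j-1}(I-\mathsf A)^jg^0$ shows that $\E\widehat\phi(x)=\phi(x)$. For each $x$, the variance of $\widehat\phi(x)$ is at most $B^2/(4\kappa^2M)$. The residual of $Q^{\widehat\phi}$ is $\rho-\mathsf A(\widehat\phi-\phi)$, so
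\[
\E\,\gV[Q^{\widehat\phi}]=\|\rho\|^2+\E\|\mathsf A(\widehat\phi-\phi)\|^2\le\|\rho\|^2+\frac{B^2}{\kappa^2M}\le\gV^\star(\gS,\Lambda)+\varepsilon .
\]
This step uses $\|\mathsf A\|\le2$ and needs no independence between states.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gap}}

The path tilted by $r^\zeta$ is $q_t^\zeta=(1-\zeta)q_t+\zeta p_t$. Since $(1-t_0)^L\ge0.99$, the law $q_{t_0}^\zeta$ is within $0.02$ in $\ell^1$ of the point mass at the fully masked state. Also $q_{t_1}^\zeta(x^\star)\ge0.99-\zeta$.

\paragraph{Part (a).}
Add $1-\zeta$ times the flux of $Q^\star$ under $q_t$ to $\zeta$ times the pretrained flux under $p_t$, and divide by $q_t^\zeta$ at the source to obtain rates. Each exit rate is a convex combination of the two original ones, so it is at most $2L/t_0=200L^2$. The pretrained process has zero residual for $p_t$. Hence the new residual satisfies $q_t^\zeta g_t^\zeta=(1-\zeta)q_tg_t$. As $q_t^\zeta\ge(1-\zeta)q_t$, its variance is at most $\gV_t[Q^\star]\le2^{-n}$.

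\paragraph{Part (b).}
Start one particle fully masked at time $t_0$, and simulate the control by thinning an independent Poisson clock of rate $2^{n/4}$. The expected number of queries is at most $2^{3n/4}$, so the number exceeds $2^n$ with probability at most $2^{-n/4}$. A query to $r^\zeta$ is answered by one query to $r$.

Let $O:=\{r=-\infty\}$, so that $q_t^\zeta(O)\le\zeta$. If the particle reaches $x^\star$ and avoids $O$, it traces a $1$-trajectory for $r$. By Theorem~\ref{thm:main}, this has probability at most $2^{-n}+2^{-n/4}$. Apply Lemma~\ref{lem:track} for each reward and seed, and average. For large $n$,
\[
\E\int_{t_0}^{t_1}\sqrt{\gV_t[Q]}\dif t\ \ge\ 0.97-\zeta-2^{n/4}\zeta-2^{-n}-2^{-n/4}\ \ge\ 0.96 .
\]
The Cauchy--Schwarz inequality gives $\E\int_{t_0}^{t_1}\gV_t[Q]\dif t\ge0.96^2>0.9$.

\paragraph{Part (c).}
Here $g_t^0(x)=|x|/t-(L-|x|)/(1-t)$, whose range has length at most $200L^2$. Apply Theorem~\ref{thm:res} on $\Sr$ with $\Delta=2L$ and $\Lambda=B=200L^2$. Since $\Sf\subseteq\Sr$, part (a) gives $\E\gV_t\le2^{-n}+\varepsilon$.

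For $\varepsilon=10^{-4}$, Lemma~\ref{lem:track} with $O=\emptyset$ and Jensen's inequality show that the particle ends at $x^\star$ with probability at least
\[
0.97-\zeta-\sqrt{2^{-n}+10^{-4}}\ge0.95 .
\]
Simulation by thinning uses at most $B/\kappa=\mathrm{poly}(L)$ evaluations of the control in expectation, and their number is independent of the seed. The expected number of queries is therefore $\mathrm{poly}(L)$.\hfill$\square$

\end{document}
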